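\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\law}{\xrightarrow[N\to\infty]{\mathcal L}}
\newcommand{\lr}[1]{\|#1\|_{*}}

\begin{document}
\title{\bf Multidimensional increment ratio statistics beyond $d=5/4$:\\
how many scales are needed, and at what price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorem (CLT) for the Multidimensional Increment Ratio (MIR) estimator of the memory parameter $d$ is known for $d<5/4$, and the asymptotic covariance matrix of the MIR statistic diverges at $5/4$. We show that this barrier moves with the number $p$ of scales. In a semiparametric Gaussian class, a reweighting of the same $p$ statistics satisfies a CLT at the usual rate exactly when $d<3/2-1/(4p)$. Above this threshold it has a Hermite limit of order $2p$, and no measurable function of the $p$ statistics has a better local minimax rate. Every $d<3/2$ can thus be reached, but at a price: the smallest asymptotic standard deviation, over all numbers of scales and all weights, is $2^{1/(3-2d)}$ up to powers of $3-2d$. The proof also shows that the MIR covariance matrix is positive definite, which had previously been assumed.
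\end{abstract}

\section{Introduction}
A process $X=(X_t)_{t\in\Z}$ is fractionally integrated of order $d\in(-1/2,1/2)$ if it is stationary and its spectral density behaves like $|\lambda|^{-2d}$ at zero. It is of order $d\in[1/2,3/2)$ if its increments are of order $d-1$. This paper has two aims. The first is to find the range of $d$ on which $p$ increment ratio statistics yield an asymptotically normal estimator at the usual rate. The second is to find the accuracy that can be reached when $p$ is unrestricted.

The Increment Ratio (IR) statistic of Surgailis {\it et al.} (2008) is
\[
IR_N(\ell):=\frac1{N-3\ell}\sum_{k=0}^{N-3\ell-1}
\frac{|Y_\ell(k)+Y_\ell(k+\ell)|}{|Y_\ell(k)|+|Y_\ell(k+\ell)|},
\qquad Y_\ell(k):=\sum_{t=k+1}^{k+\ell}(X_{t+\ell}-X_t).
\]
It converges to an increasing function $\Lambda_0(d)$ on the whole interval $(-1/2,3/2)$, but its CLT stops at $5/4$. Bardet and Dola (2012, 2016) combined $IR_N(m),\dots,IR_N(pm)$ by generalized least squares. They obtained a CLT at rate $\sqrt{N/m}$, a data-driven choice of $m$, and tests of stationarity and of fractional unit roots. Their results also stop at $5/4$, where the asymptotic covariance matrix $\Gamma_p(d)$ diverges. They assume, on numerical evidence, that this matrix is positive definite.

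In those papers the additional scales serve to reduce the variance and to select $m$. We ask whether they also enlarge the range of the CLT. Put
\begin{equation}\label{nota}
\delta:=3-2d,\qquad n:=\frac Nm,\qquad d_k:=\frac32-\frac1{4k},\qquad
K:=\Big\lfloor\frac1{2\delta}\Big\rfloor=\#\{k\ge1:\ d_k\le d\}.
\end{equation}
Each $IR_N(jm)$ has exactly $K$ long-memory components. To leading order the $k$-th one is $j^{k\delta}$ times a random variable that does not depend on $j$, so each additional scale can remove one component. We show that $p$ scales give the usual CLT for $d<d_p$ (Theorem \ref{T1}), and that for $d>d_p$ the best rate attainable from these $p$ statistics is $n^{p\delta}$ (Theorem \ref{T2}). Two scales suffice below $11/8$, three below $17/12$, and so on. Our main result (Theorem \ref{T3}) is that the best asymptotic standard deviation $\sigma_\infty(d)$, over all $p$ and all weights, satisfies
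\[
(3-2d)\,\log\sigma_\infty(d)\longrightarrow\log2\qquad(d\uparrow3/2).
\]

The transition between Gaussian and Hermite limits is due to Dobrushin and Major (1979), Taqqu (1979) and Breuer and Major (1983), and to Arcones (1994) for vectors. The closest precedent for the cancellation is Hosking (1996): the sample autocovariances of a long-memory series share one Rosenblatt term, and their differences are asymptotically normal. Tudor and Viens (2009) also compensate one Rosenblatt term, in the quadratic variation of the Rosenblatt process. Here the statistic has components of every even order, and the number to be cancelled and their exponents depend on the unknown $d$. Our weights are a form of Richardson extrapolation. Their optimization leads to a problem of M\"untz--Sz\'asz type, for which Blaschke products are a classical tool (see Borwein and Erd\'elyi, 1995). The barrier can of course be avoided by changing the statistic, for instance by using higher-order increments (Istas and Lang, 1997, Bardet and Surgailis, 2011) or the extended local Whittle estimator (Abadir {\it et al.}, 2007). Our results describe what the MIR statistic itself can achieve.

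Section \ref{S2} gives the limit theorems for the MIR statistic and Section \ref{S3} studies the estimator. Section \ref{S4} deals with the optimal variance, Section \ref{S5} concludes, and the proofs are in Section \ref{S6}.

\section{The MIR statistic for $-1/2<d<3/2$}\label{S2}
Let $-1/2<d<3/2$ and $0<\beta\le2$, with $\beta<2d+1$.

\medskip\noindent
{\bf Assumption $G(d,\beta)$:} {\em $X$ is a centered Gaussian process, and there is $c_0>0$ such that, on $[-\pi,\pi]$:
\begin{enumerate}
\item if $d<1/2$, $X$ is stationary with spectral density $f(\lambda)=c_0|\lambda|^{-2d}(1+O(|\lambda|^\beta))$;
\item if $d\ge1/2$, $(X_t-X_{t-1})$ is stationary with spectral density $f(\lambda)=c_0|\lambda|^{2-2d}(1+O(|\lambda|^\beta))$.
\end{enumerate}}
\noindent
This contains the centered processes of the class $IG(d,\beta)$ of Bardet and Dola (2016); no condition on $f'$ is needed. As in their Theorem 1, $p$ is fixed and the integer $m$ satisfies
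\begin{equation}\label{band}
m\sim CN^\alpha,\qquad C>0,\qquad(1+2\beta)^{-1}<\alpha<1 .
\end{equation}

Let $\mathfrak H$ be the real Hilbert space of $g\in L^2(\R;\mathbb C)$ with $g(-x)=\overline{g(x)}$, and let $I_q$ denote multiple Wiener--It\^o integrals over $\mathfrak H$. Define
\[
a(x):=\frac{\sin^2(x/2)\cos(x/2)}{\sqrt{v_a}\,|x|^{d+1}},\qquad
b(x):=\frac{i\sin^3(x/2)}{\sqrt{v_b}\,|x|^{d+1}},\qquad \theta:=\sqrt{v_a/v_b},
\]
where $v_a,v_b$ are chosen so that $a,b$ have norm $1$. For a real scale $s>0$ put $a_s(x):=\sqrt s\,a(sx)$, $b_s(x):=\sqrt s\,b(sx)$, and
\[
S_s(t):=I_1(e^{it\cdot}a_s),\quad D_s(t):=I_1(e^{it\cdot}b_s),\quad
\eta_s(t):=\psi_\theta(S_s(t),D_s(t)),\quad\psi_\theta(x,y):=\min(1,\theta|x/y|).
\]
The independent standard normal variables $S_s(t)$ and $D_s(t)$ describe the standardized sum and difference of two consecutive values of $Y_{sm}$. Since $|x|+|y|=\max(|x+y|,|x-y|)$, the process $\eta_s$ describes the summands of $IR_N(sm)$, and $\E\eta_s(t)=\Lambda_0(d)$. For $w\in\R^p$ write
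\[
W(z):=\sum_{j=1}^pw_jj^z,\qquad
V_d(w):=\int_\R\Cov\Big(\sum_jw_j\eta_j(0),\sum_jw_j\eta_j(\tau)\Big)d\tau .
\]
For $d>d_k$, the Hermite variable of order $2k$ is
\[
Z_k:=I_{2k}\Big(\int_0^1e^{it(x_1+\dots+x_{2k})}dt\ \prod_{l=1}^{2k}|x_l|^{(\delta-1)/2}\Big).
\]

\begin{prop}\label{P1}
Assume $G(d,\beta)$ and \eqref{band}. Let $w\in\R^p\setminus\{0\}$, let $k$ be the least positive integer with $W(k\delta)\ne0$, and put $M_N(w):=\sum_jw_j(IR_N(jm)-\Lambda_0(d))$. Then $k\le p$ and:
\begin{enumerate}
\item if $d<d_k$, the integral $V_d(w)$ converges absolutely and $\sqrt n\,M_N(w)\law\mathcal N(0,V_d(w))$;
\item if $d=d_k$, $\sqrt{n/\log n}\,M_N(w)$ has a nondegenerate centered Gaussian limit;
\item if $d>d_k$, $n^{k\delta}M_N(w)\law W(k\delta)\gamma_kZ_k$, where $\gamma_k=\gamma_k(d)$ satisfies $(-1)^{k-1}\gamma_k>0$.
\end{enumerate}
\end{prop}

For $d<5/4$ the first case always applies, and $V_d(w)=w^\intercal\Gamma_p(d)w$, where $\Gamma_p(d)$ is the asymptotic covariance matrix of the MIR statistic. The next bound does not depend on $p$.

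\begin{prop}\label{P2}
There is an absolute constant $c>0$ with the following property. If $-1/2<d<3/2$, $p\ge1$, $w\ne0$ and $W(k\delta)=0$ for $1\le k\le K$, then $V_d(w)>0$ and
\begin{equation}\label{blaschke}
\frac{\sqrt{V_d(w)}}{\Lambda_0'(d)}\ \ge\ c\,\delta(4-\delta)\,|W(0)|\prod_{k=1}^K\frac{1-k\delta}{k\delta}.
\end{equation}
In particular, $\Gamma_p(d)$ is positive definite for every $p$ and every $d\in(-1/2,5/4)$.
\end{prop}

\section{The extrapolated version of the estimator}\label{S3}
For $0\le r\le p-1$ let
\[
\mathcal W_{p,r}(d):=\{w\in\R^p:\ W(0)=1,\ W(k\delta)=0\mbox{ for }1\le k\le r\}.
\]
By Vandermonde's determinant this affine space has dimension $p-1-r$. If $d<d_{r+1}$, let $w^r(d)$ be the minimizer of $V_d$ on it, which exists and is unique by Proposition \ref{P2}. Otherwise let $w^r(d)$ be the only element of $\mathcal W_{p,p-1}(d)$. For $d<d_p$ put
\begin{equation}\label{sigma}
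\sigma_p^2(d):=\Lambda_0'(d)^{-2}\min_{w\in\mathcal W_{p,K}(d)}V_d(w)>0.
\end{equation}
When $d<5/4$ this is the variance $\Lambda_0'(d)^{-2}(J_p^\intercal\Gamma_p(d)^{-1}J_p)^{-1}$ of Bardet and Dola, where $J_p=(1,\dots,1)^\intercal$.

The weights depend on $d$, so we iterate. Start from $\widehat d^{(0)}:=\Lambda_0^{-1}(IR_N(m))$ and define
\begin{gather*}
\widehat r:=\#\Big\{1\le k\le p-1:\ d_k\le\widehat d^{(0)}+\frac1{\log n}\Big\},\\
\widehat d^{(i+1)}:=\Lambda_0^{-1}\Big(\sum_{j=1}^pw_j^{\widehat r}(\widehat d^{(i)})\,IR_N(jm)\Big),
\qquad\check d_{N,p}:=\widehat d^{(p)}.
\end{gather*}
By convention $\Lambda_0^{-1}=0$ outside $\Lambda_0((-1/2,3/2))$.

\begin{thm}\label{T1}
Assume $G(d,\beta)$ and \eqref{band}.
\begin{enumerate}
\item If $d<d_p$, then $\sqrt n\,(\check d_{N,p}-d)\law\mathcal N(0,\sigma_p^2(d))$.
\item If $d=d_p$, then $\sqrt{n/\log n}\,(\check d_{N,p}-d)$ has a nondegenerate centered Gaussian limit.
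\item If $d>d_p$, then $n^{p\delta}(\check d_{N,p}-d)\law(p!)^\delta|\gamma_p|\,Z_p/\Lambda_0'(d)$.
\end{enumerate}
\end{thm}

\begin{rem}
For $p=2$ and $5/4\le d<11/8$ the weights are $(2^\delta,-1)/(2^\delta-1)$. In the first case of the theorem, $\sigma_p^2(d)$ is consistently estimated by $\Lambda_0'(x)^{-2}V_x(w^{\widehat r}(x))$ at $x=\check d_{N,p}$, which gives confidence intervals and tests. One may also take $p=1+\#\{k:d_k\le\widehat d^{(0)}+1/\log n\}$. This equals $K+1$ with probability tending to $1$, so a single estimator satisfies the CLT at every $d\in(-1/2,3/2)$.
\end{rem}

No other use of the same statistics, linear or not, improves the rate in the third case. For $d'$ near $d>5/4$, let $\mathrm P_{d'}$ refer to a centered Gaussian process whose increments have spectral density $|\lambda|^{2(d-d')}f(\lambda)$. It satisfies $G(d',\beta)$. Write $\mathbf{IR}_N:=(IR_N(jm))_{1\le j\le p}$.

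\begin{thm}\label{T2}
Assume $G(d,\beta)$ and \eqref{band}, with $d_p<d<3/2$. There is $h>0$ such that
\[
\liminf_{N\to\infty}\ \inf_T\ \max_{d'\in\{d,\,d+hn^{-p\delta}\}}
\mathrm P_{d'}\Big(|T(\mathbf{IR}_N)-d'|\ge\frac h2\,n^{-p\delta}\Big)\ge\frac14,
\]
where the infimum is over all measurable $T:\R^p\to\R$.
\end{thm}

\section{The optimal asymptotic variance}\label{S4}
The sequence $(\sigma_p(d))_{p>K}$ is nonincreasing. Denote its limit by $\sigma_\infty(d)$. Proposition \ref{P2} gives $\sigma_\infty(d)>0$ for every $d$, in agreement with the levelling off of the values computed by Bardet and Dola (2016) for $p=5,10,15,20$. Near $3/2$, additional scales cannot prevent an exponential loss.

\begin{thm}\label{T3}
There are absolute constants $c,C>0$ such that, for all $d\in[5/4,3/2)$,
\[
c\,(3-2d)^{3/2}\;2^{1/(3-2d)}\ \le\ \sigma_\infty(d)\ \le\ C\,(3-2d)^{-2}\;2^{1/(3-2d)}.
\]
\end{thm}

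The lower bound comes from \eqref{blaschke}, where the product is essentially the central binomial coefficient $\binom{2K}K$. The upper bound comes from the leading coefficient of a Chebyshev polynomial on $[0,1]$ of degree close to $K$. Both grow like $4^K\asymp2^{1/\delta}$, up to powers of $K$.

\section{Conclusion}\label{S5}
The value $5/4$ is the first of the thresholds $3/2-1/(4p)$. A second scale is enough to cross it, and finitely many scales reach any $d<3/2$. The exponential growth in Theorem \ref{T3} indicates, however, that very near $3/2$ one should difference the data rather than add scales. Our results are asymptotic and concern Gaussian processes and deterministic windows. We have not studied a data-driven choice of $m$ beyond $5/4$. Note also that Theorem \ref{T2} covers arbitrary functions of the MIR statistic, whereas Theorem \ref{T3} concerns weighted averages.

\section{Proofs}\label{S6}
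Constants $c,C$ may change from line to line, $H_q$ is the $q$-th Hermite polynomial, and matrices carry the operator norm. For a process $U$ we write $\overline U:=n^{-1}\int_0^nU(t)dt$.

The function $\psi_\theta$ is even in each variable. Hence $\eta_s=\Lambda_0(d)+\sum_{k\ge1}\eta_s^{(k)}$, where $\eta_s^{(k)}$ lies in the chaos of order $2k$ and has a variance $e_k$ with $\sum_ke_k\le1$. For $u>0$, the families $(\eta^{(k)}_{us}(ut))_{k,s,t}$ and $(\eta_s^{(k)}(t))_{k,s,t}$ have the same law.

We use Mehler's formula in the following form. The component $g_q$ of order $q$ of a square integrable function of a standard Gaussian vector in $\R^2$ corresponds to a symmetric tensor $c_q$ with $\|c_q\|=\|g_q\|_2$. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $R$, then $\|R\|\le1$ and
\begin{equation}\label{mehler}
\Cov(g_q(\xi),g_q(\xi'))=\langle c_q,R^{\otimes q}c_q\rangle .
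\end{equation}
We begin with four lemmas.

\begin{lemma}\label{L1}
Let $S,D$ be independent standard normal variables and $\Psi(\theta):=\E\psi_\theta(S,D)$.
\begin{enumerate}
\item $\Lambda_0'>0$ on $(-1/2,3/2)$. For $\delta\le1/2$, $\theta^2\le C/\delta$ and $\Lambda_0'(d)\ge c\,\delta^{-1/2}$, with absolute constants.
\item The coefficient $\mu_k:=\E[\psi_\theta(S,D)H_{2k}(S)]/(2k)!$ satisfies $(-1)^{k-1}\mu_k>0$ for all $k\ge1$.
\item $\eta_s^{(1)}=\frac12\theta\Psi'(\theta)(S_s^2-D_s^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Since $S/D$ is Cauchy, $\Psi'(\theta)=\pi^{-1}\log(1+\theta^{-2})$. Also $\Lambda_0(d)=\Psi(\theta)$ and $\theta^2=(1+\rho)/(1-\rho)$, where $\rho$ is the limiting correlation of $Y_m(0)$ and $Y_m(m)$. The formula of Surgailis {\it et al.} (2008) for $\rho$ can be written
\[
\rho(d)=-2+\frac98\,\frac{\int_0^{\log3}e^{(2d-1)u}du}{\int_0^{\log2}e^{(2d-1)u}du}.
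\]
The logarithmic derivative of the ratio is twice the difference between the means of one exponential weight on $[0,\log3]$ and on $[0,\log2]$. Thus $\rho'>0$ on $\R$. As $\rho(3/2)=1$, we get $\theta\asymp\delta^{-1/2}$, $\partial_d\theta\asymp\delta^{-3/2}$ and $\Psi'(\theta)\asymp\delta$ for $\delta\le1/2$.

2. For $y\neq0$, the triangle $x\mapsto1-\psi_\theta(x,y)=(1-\theta|x/y|)_+$ is the characteristic function of a Fej\'er distribution $\nu_y$. Since $\E[\cos(uS)H_{2k}(S)]=(-1)^ku^{2k}e^{-u^2/2}$,
\[
(-1)^{k-1}(2k)!\,\mu_k=\E\int u^{2k}e^{-u^2/2}\nu_D(du)>0 .
\]

3. Differentiating the Gaussian density with respect to its scale gives $\E[\psi_\theta H_2(S)]=\theta\Psi'(\theta)=-\E[\psi_\theta H_2(D)]$.
\end{proof}

\begin{lemma}\label{L2}
Let $R_{s,s'}(\tau)$ be the cross-covariance of $(S_s(0),D_s(0))$ and $(S_{s'}(\tau),D_{s'}(\tau))$. There is $\kappa=\kappa(d)$ such that, for $s,s'\in[1,p]$ and $|\tau|\ge6p$,
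\begin{gather}
\big\|R_{s,s'}(\tau)-\kappa(ss')^{\delta/2}|\tau|^{-\delta}\,\mathrm{diag}(1,0)\big\|\le C|\tau|^{-1-\delta},\label{R}\\
\big|\Cov(\eta_s^{(k)}(0),\eta_{s'}^{(k)}(\tau))-(2k)!\,\mu_k^2\kappa^{2k}(ss')^{k\delta}|\tau|^{-2k\delta}\big|\le C_k\,e_k|\tau|^{-1-\delta}.\label{covk}
\end{gather}
Here $\kappa$, $C$ and $C_k$ are locally bounded in $d$. If $\delta\le1/2$, then $0<\kappa\le3^\delta$; if moreover $p=2$, one can take $C$ absolute and $C_k=2kC$.
\end{lemma}
\begin{proof}
We have $a(x)=(16v_a)^{-1/2}|x|^{(\delta-1)/2}\widehat\chi_a(x)$, and similarly for $b$, where $\widehat\chi(x)=\int e^{iux}\chi(u)du$ and
\[
\chi_a(u),\ \chi_b(u):=\tfrac12\big[(1-|u-\tfrac12|)_+\pm(1-|u+\tfrac12|)_+\big].
\]
These functions are supported in $[-3/2,3/2]$ and have integrals $1$ and $0$. Away from the origin, the Fourier transform of $|x|^{\delta-1}$ is $2\Gamma(\delta)\cos(\pi\delta/2)|\tau|^{-\delta}$. Put $\kappa:=\Gamma(\delta)\cos(\pi\delta/2)/(8v_a)$. For $|\tau|\ge6p$, the entries of $R_{s,s'}(\tau)$ are therefore
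\[
\kappa\,\theta^l(ss')^{\delta/2}\iint|\tau+s'u'-su|^{-\delta}\chi(u)\widetilde\chi(u')\,du\,du',
\]
where $\chi,\widetilde\chi\in\{\chi_a,\chi_b\}$ and $l\in\{0,1,2\}$ counts the occurrences of $\chi_b$. Replacing the kernel by $|\tau|^{-\delta}$ changes the double integral by at most $Cp\delta|\tau|^{-1-\delta}$. This proves \eqref{R}. Write $R^0$ for the matrix subtracted there. Then \eqref{covk} follows from \eqref{mehler} and
\[
\|R^{\otimes q}-(R^0)^{\otimes q}\|\le q\,\|R-R^0\|\max(1,\|R^0\|)^{q-1}.
\]
For $\delta\le1/2$ the formula for the entries holds for all $\tau$. At $\tau=0$ it gives $1=\E S_1(0)^2\ge\kappa3^{-\delta}$. Finally $\delta\theta^2\le C$ by Lemma \ref{L1}, and $\|R^0\|\le(6/|\tau|)^\delta\le1$ when $p=2$.
\end{proof}

Define
\begin{equation}\label{dec}
\Delta_s^{(k)}:=\eta_s^{(k)}-s^{k\delta}\eta_1^{(k)},\qquad
U_j^r:=\eta_j-\Lambda_0(d)-\sum_{k=1}^rj^{k\delta}\eta_1^{(k)}=\sum_{k\le r}\Delta_j^{(k)}+\sum_{k>r}\eta_j^{(k)}.
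\end{equation}
The main terms in \eqref{covk} cancel in the covariances of the $\Delta_j^{(k)}$. Using \eqref{mehler} and \eqref{R} for $k>r$, we obtain, locally uniformly in $d$,
\begin{equation}\label{covU}
|\Cov(U_i^r(0),U_j^r(\tau))|\le C(1+|\tau|)^{-\min(1+\delta,\,2(r+1)\delta)}.
\end{equation}
Consequently $\|\overline{U_j^r}\|_2$ is $O(n^{-1/2})$ if $r\ge K$, and is $o(n^{-r\delta})$ if $2r\delta<1$.

\begin{lemma}\label{L3}
Under $G(d,\beta)$ and \eqref{band}, $\mathbf{IR}_N$ can be realized on the same space as the $\eta_j$ so that $\|IR_N(jm)-\overline{\eta_j}\|_2=o(n^{-1/2})$ for $1\le j\le p$. For the family $\mathrm P_{d'}$ of Theorem \ref{T2}, this holds uniformly for $d'$ near $d$.
\end{lemma}
\begin{proof}
{\bf Step 1: representation.} Define $L$ on $[-\pi,\pi]$ by $f(\lambda)|1-e^{i\lambda}|^{-2\nu}=c_0|\lambda|^{-2d-2}L(\lambda)$, where $\nu=1$ if $d<1/2$ and $\nu=2$ otherwise. Put $L=0$ elsewhere, and let
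\[
\omega_m(x):=|x/m|^\beta\wedge1,\qquad\varphi(x):=|x|^{\delta-1}\wedge|x|^{\delta-5},\qquad\varphi_m:=\varphi\,\omega_m\mathbf 1_{|x|>1}.
\]
Then $|L(\cdot/m)-1|\le C\omega_m$ and $|a_j|^2+|b_j|^2\le C\varphi$. Also $\int\varphi\omega_m=O(m^{-\beta})$, because $\beta<4-\delta$. Let $a_j^m,b_j^m$ be the functions $a_j\sqrt{L(\cdot/m)}$, $b_j\sqrt{L(\cdot/m)}$ divided by their norms. They are orthonormal, and
\begin{equation}\label{am}
|a_j^m|^2+|b_j^m|^2\le C\varphi,\qquad|a_j^m-a_j|^2+|b_j^m-b_j|^2\le C(m^{-2\beta}\varphi+\varphi_m).
\end{equation}
The filter giving $Y_\ell(k)$ from $X$ has transfer function $e^{i(k+1)\lambda}(e^{i\ell\lambda}-1)^2/(e^{i\lambda}-1)$. Substituting $x=m\lambda$ in the spectral representation gives, in law and jointly in $j$,
\begin{equation}\label{rep}
IR_N(jm)=\frac1{N_j}\sum_{k=0}^{N_j-1}\psi_{\theta_{j,m}}\big(I_1(e^{it_k\cdot}a_j^m),I_1(e^{it_k\cdot}b_j^m)\big),
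\end{equation}
with $N_j=N-3jm$, $t_k=3j/2+k/m$ and $\theta_{j,m}=\theta+O(m^{-\beta})$. Replacing $\theta_{j,m}$ by $\theta$ costs $O(m^{-\beta})$, which is $o(n^{-1/2})$ by \eqref{band}. Replacing $\overline{\eta_j}$ by the average over $[3j/2,n-3j/2]$ costs $O(1/n)$. We compare the two resulting averages chaos by chaos.

{\bf Step 2: high orders.} Fix an integer $q_0\ge2$ with $q_0\delta>1$. Then $\varphi\in L^{q_0/(q_0-1)}$. Let $R^m(k)$ be the cross-covariance at lag $k$ of the Gaussian pairs in \eqref{rep}. The Hausdorff--Young inequality on $[-\pi m,\pi m]$ and \eqref{am} give $m^{-1}\sum_{k\in\Z}\|R^m(k)\|^{q_0}\le C$. By \eqref{mehler}, every $g$ with no component of order less than $q_0$ satisfies
\begin{equation}\label{high}
\Big\|\frac1{N_j}\sum_kg\big(I_1(e^{it_k\cdot}a_j^m),I_1(e^{it_k\cdot}b_j^m)\big)\Big\|_2^2\le\frac Cn\|g\|_2^2 .
\end{equation}
The same bound holds for the continuous average, by \eqref{R}. The Hermite series of $\psi_\theta$ converges in $L^2$, so it suffices to treat one term $H_l(x)H_{q-l}(y)$ with $q\ge2$.

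{\bf Step 3: a fixed order.} Put $\mathcal D(y):=N_j^{-1}\sum_ke^{it_ky}$. The discrete average of this term is the multiple integral of $\mathcal D(x_1+\dots+x_q)\,(a_j^m)^{\otimes l}\otimes(b_j^m)^{\otimes(q-l)}$. The function $|\mathcal D|^2\le1$ has period $2\pi m$ and integral $O(1/n)$ over a period. Moreover $\sup_x\sum_{u\in\Z}\varphi_m(x+2\pi mu)\to0$. Hence
\begin{equation}\label{per}
\sup_y\int|\mathcal D(x+y)|^2\varphi_m(x)dx=o(1/n).
\end{equation}
By \eqref{am} and \eqref{per}, replacing the factors $a_j^m,b_j^m$ by $a_j,b_j$ one at a time costs $O(m^{-2\beta})+o(1/n)=o(1/n)$ in mean square.

Passing to the continuous average multiplies $\mathcal D(y)$ by $m\int_0^{1/m}e^{ity}dt$. In mean square this costs at most
\[
C\int|\mathcal D(y)|^2\,(|y/m|^2\wedge1)\,\varphi^{*q}(y)\,dy .
\]
On $|y|\le q$ we have $|y\mathcal D(y)|\le C/n$. On $|y|>q$ we have $\varphi^{*q}\le C\varphi$, so \eqref{per} applies. The cost is again $o(1/n)$.

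The function $L$ is the same for all the $\mathrm P_{d'}$, and the Hermite series of $\psi_\theta$ converges locally uniformly in $\theta$. All the bounds are therefore uniform for $d'$ near $d$.
\end{proof}

The last lemma is a variant of known criteria for convergence in total variation (see Malicet and Poly, 2013, and Nourdin {\it et al.}, 2013). Recall that the Malliavin--Sobolev space $\mathbb D^{1,2}$ has squared norm $\sum_q(1+q)\|F^{[q]}\|_2^2$, where $F^{[q]}$ is the component of order $q$ of $F$.

\begin{lemma}\label{L4}
Let $F_N\to F$ in $\mathbb D^{1,2}(\R^p)$. Split the Gaussian noise into the coordinates $y\in\R^p$ of a $p$-dimensional subspace of $\mathfrak H$ and the independent remainder $\xi$. Suppose that, for almost every $\xi$, the map $y\mapsto F(y,\xi)$ is polynomial and its Jacobian is not identically zero. Then $F$ has a density, and the law of $F_N$ converges to that of $F$ in total variation.
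\end{lemma}
\begin{proof}
Passing to subsequences, we may assume that $F_N(\cdot,\xi)\to F(\cdot,\xi)$ in $W^{1,2}_{\rm loc}$ for almost every $\xi$. It suffices to prove both claims conditionally on such a $\xi$. Up to a null set, $\R^p$ is a countable disjoint union of open balls on which $F$ is a bi-Lipschitz diffeomorphism. This gives the density, and reduces the second claim to the Gaussian measure restricted to one such ball $B$.

We use Lipschitz truncation (Acerbi and Fusco, 1988): for $g\in W^{1,2}(\R^p)$ and $\varepsilon>0$, there is $\widetilde g$ with $\|\widetilde g\|_{W^{1,\infty}}\le C\varepsilon$ and $|\{g\ne\widetilde g\}|\le C\varepsilon^{-2}\|g\|_{W^{1,2}}^2$. Apply it to $F_N-F$ times a cutoff, with $\varepsilon\to0$ slowly. We obtain maps $\widetilde F_N$, equal to $F_N$ on $B$ outside sets of measure $o(1)$, with $\|\widetilde F_N-F\|_{W^{1,\infty}(B)}\to0$. For large $N$ they are bi-Lipschitz. By the contraction principle each point of $F(B)$ eventually lies in $\widetilde F_N(B)$, and its preimage converges. By change of variables, the image densities converge almost everywhere on $F(B)$. The total masses are equal, so Scheff\'e's lemma concludes.
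\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
The matrix $(j^{k\delta})_{1\le j,k\le p}$ is invertible, so $k\le p$. By Lemma \ref{L3} we may replace $IR_N(jm)$ by $\overline{\eta_j}$.

{\bf Case 1.} Here $k>K$, so $\sum_jw_j(\eta_j-\Lambda_0(d))=\sum_jw_jU_j^K$. Its covariance is integrable by \eqref{covU}. For $l_0\ge K$, the components of order above $2l_0$ contribute at most $C\sum_{l>l_0}e_l$ to the variance of $\sqrt n\,\overline{U_j^K}$. It is thus enough to treat finitely many orders. We use the fourth moment theorem: multiple integrals of fixed orders, whose covariances converge and whose nontrivial contractions tend to $0$, are jointly asymptotically Gaussian (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3).

The kernel of order $q$ of $\sqrt n\,\overline{U_j^K}$ is a finite linear combination of kernels $n^{-1/2}\int_0^n\bigotimes_{i=1}^q(e^{it\cdot}g_i)\,dt$. For $1\le l<q$, the squared norm of the $l$-th contraction of two such kernels is $n^{-2}$ times an integral over $[0,n]^4$. Its integrand is a product of covariances attached to the sides of a four-cycle, with $l$, $q-l$, $l$ and $q-l$ factors. Each covariance is bounded by $C\varrho$, where $\varrho(\tau):=(1+|\tau|)^{-\delta}$. Using $x^ly^{q-l}\le x^q+y^q$ on two adjacent sides, we get the bound
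\begin{equation}\label{contr}
\frac Cn\int_0^n\varrho^q\int_0^n\varrho^l\int_0^n\varrho^{q-l}.
\end{equation}
It tends to $0$ when $q\delta>1$, which covers the even orders $q>2K$.

For $q\le2K$, substitute $a_j=j^{\delta/2}a_1+(a_j-j^{\delta/2}a_1)$ in the kernel of $\Delta_j^{(q/2)}$. The term $a_1^{\otimes q}$ cancels. Every remaining term has a factor among $b_1$, $b_j$ and $a_j-j^{\delta/2}a_1$. By \eqref{R}, every covariance involving such a factor is integrable. If one of these factors is contracted, both sides with $l$ factors are integrable. If none is, both sides with $q-l$ factors are. The squared norm is then at most $Cn^{-1}\int_0^n\varrho\to0$.

In the other two cases, \eqref{dec} and \eqref{covU} with $r=k$ show that $M_N(w)-W(k\delta)\overline{\eta_1^{(k)}}$ is negligible at the stated rate.

{\bf Case 2.} Now $2k\delta=1$. By \eqref{covk}, the variance of $\overline{\eta_1^{(k)}}$ is equivalent to $2(2k)!\mu_k^2\kappa^{2k}(\log n)/n$, and the constant is positive. With $q=2k$, the bound \eqref{contr} is $O(\log n)$, and the new normalization divides it by $\log^2n$. The fourth moment theorem applies.

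{\bf Case 3.} Now $2k\delta<1$. Realize the noise through the unitary dilation $g\mapsto n^{-1/2}g(\cdot/n)$ of $\mathfrak H$, which does not change any law. The kernel of $n^{k\delta}\overline{\eta_1^{(k)}}$ becomes the kernel of $Z_k$ multiplied by a fixed linear combination of products of the bounded functions $\widehat\chi_a(x_l/n)$ and $\widehat\chi_b(x_l/n)$. These tend to $1$ and $0$ respectively. By dominated convergence,
\begin{equation}\label{herm}
n^{k\delta}\,\overline{\eta_1^{(k)}}\longrightarrow\gamma_kZ_k\quad\mbox{in }L^2,\qquad\gamma_k:=\mu_k(16v_a)^{-k}.
\end{equation}
Lemma \ref{L1} gives the sign of $\gamma_k$. For later use, \eqref{herm} also holds if the left side is computed at parameters tending to $d$. Indeed, domination follows from the finiteness of $\int|\int_0^1e^{it\sum x_l}dt|^2\prod|x_l|^{\alpha_l-1}dx$ whenever $\alpha_l>0$ and $\sum\alpha_l<1$.
\end{proof}

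\begin{proof}[Proof of Proposition \ref{P2}]
All constants in this proof are absolute.

{\bf Step 1: the second chaos.} For $x>0$ put
\[
G(x):=|a(x)|^2-|b(x)|^2=x^{\delta-5}\sum_{l=0}^3g_l\cos(lx),\qquad G_w(x):=\sum_jw_j\,j\,G(jx).
\]
The trigonometric polynomial is not identically zero and is $O(x^4)$, so $\sum g_l=\sum l^2g_l=0$. Let $\mathcal M(z):=\int_0^\infty G(x)x^{-z}dx$ for $\delta-4<\re z<\delta$. Then $\mathcal M(0)=0$. Differentiating $v_a$ and $v_b$ gives $\partial_d\log\theta=2\mathcal M'(0)$, and hence $\Lambda_0'(d)=2\theta\Psi'(\theta)\mathcal M'(0)$.

Put $g:=\sum_jw_j(a_j^{\otimes2}-b_j^{\otimes2})$, so that $g(x,-x)=G_w(|x|)$. Keeping only the second chaos, Lemma \ref{L1} and Fatou's lemma give
\[
V_d(w)\ge\liminf_{n\to\infty}\frac{(\theta\Psi'(\theta))^2}2\iint\Big|g\Big(x,\frac un-x\Big)\Big|^2\,\frac{\sin^2(u/2)}{(u/2)^2}\,dx\,du
\ge2\pi(\theta\Psi'(\theta))^2\int_0^\infty G_w^2 .
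\]
Therefore
\begin{equation}\label{second}
\frac{V_d(w)}{\Lambda_0'(d)^2}\ge\frac\pi{2\,\mathcal M'(0)^2}\int_0^\infty G_w^2 .
\end{equation}

{\bf Step 2: the Mellin transform.} Near $0$, $G_w(x)=W(\delta)x^{\delta-1}/(16v_a)+O(x^{\delta+1})$. So $\mathcal M_w(z):=\int_0^\infty G_w(x)x^{-z}dx$ converges for $\delta-4<\re z<\delta$, and for $\delta-4<\re z<\delta+2$ if $W(\delta)=0$. By hypothesis either $\delta>1/2$ or $W(\delta)=0$. The strip of convergence thus contains the line $\re z=1/2$.

Write $\zeta:=\delta-4-z$. For $-2<\re\zeta<0$ and $l>0$, $\int_0^\infty(\cos lx-1)x^{\zeta-1}dx=l^{-\zeta}\Gamma(\zeta)\cos(\pi\zeta/2)$. By analytic continuation, $\mathcal M=P\,\Xi$ and $\mathcal M_w=WP\,\Xi$, where
\[
P(z):=\frac1{\zeta+2}\sum_{l=1}^3g_ll^{-\zeta},\qquad
\Xi(z):=\frac{\pi(\zeta+2)}{2\,\Gamma(1-\zeta)\sin(\pi\zeta/2)}.
\]
The function $P$ is entire, not identically zero, and bounded on $\re z\le1/2$. Stirling's formula and the location of the poles of $\Xi$ give, uniformly in $\delta\in(0,4)$,
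\[
|\Xi(z)|\ge c\,|1-z|^{-4}\quad(\re z=1/2),\qquad0<|\Xi(0)|\le\frac C{\delta(4-\delta)}.
\]
The function $F(z):=W(z)P(z)(1-z)^{-4}$ is a nonzero element of the Hardy space $H^2$ of the half-plane $\re z<1/2$. By the Mellin--Plancherel formula,
\begin{equation}\label{planch}
\int_0^\infty G_w^2=\frac1{2\pi}\int_\R|\mathcal M_w(\tfrac12+iu)|^2du\ge c\,\|F\|_{H^2}^2>0,
\end{equation}
where $\|F\|_{H^2}^2:=(2\pi)^{-1}\int|F(\frac12+iu)|^2du$. With \eqref{second}, this proves $V_d(w)>0$.

{\bf Step 3: the zeros.} Since $\mathcal M(0)=0$, we have $P(0)=0$ and $F'(0)=W(0)\mathcal M'(0)/\Xi(0)$. Thus $F$ vanishes at $0,\delta,\dots,K\delta$. Dividing $F$ by the Blaschke product
\[
\prod_{k=0}^K\frac{z-k\delta}{1-k\delta-z}
\]
gives an element of $H^2$ with the same norm (if $K\delta=1/2$, the last factor is the constant $-1$). Evaluation at $0$ has norm $1$ on $H^2$, so
\[
\|F\|_{H^2}\ge|F'(0)|\prod_{k=1}^K\frac{1-k\delta}{k\delta}.
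\]
Insert this in \eqref{planch} and \eqref{second}. The factor $\mathcal M'(0)$ cancels and \eqref{blaschke} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $r:=\min(K,p-1)$, and let $\varepsilon_n$ be $n^{-1/2}$, $\sqrt{(\log n)/n}$ or $n^{-p\delta}$ in the three cases. By Proposition \ref{P1}, $\widehat d^{(0)}-d=O_P(n^{-1/2}+u_n)$, where $u_n:=n^{-\delta}\sqrt{\log n}$. Hence $\widehat r=r$ with probability tending to $1$, even when $d$ is one of the thresholds.

The map $w^r$ is continuous at $d$. For $r=p-1$ this is clear. For $r=K<p-1$ and $d'$ near $d$, the form $V_{d'}$ is represented on $\mathcal W_{p,r}(d')$ by the matrix $(\int\Cov(U_i^r(0),U_j^r(\tau))d\tau)_{i,j}$, computed at $d'$. This matrix is continuous in $d'$ by \eqref{mehler}, \eqref{covU} and dominated convergence. The constraints have full rank, and the matrix is positive definite on their kernel by Proposition \ref{P2}. The Lagrange system defining $w^r(d')$ is therefore invertible, with continuous coefficients.

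Write
\[
IR_N(jm)-\Lambda_0(d)=\sum_{k=1}^rj^{k\delta}\,\overline{\eta_1^{(k)}}+z_j .
\]
Here $\overline{\eta_1^{(k)}}=O_P(u_n)$ for $k\le r$, and $z_j=O_P(\varepsilon_n)$ by Lemma \ref{L3} and \eqref{covU}. With $\delta'=3-2d'$, for $1\le k\le r$ we have
\[
\sum_jw_j^r(d')j^{k\delta}=\sum_jw_j^r(d')(j^{k\delta}-j^{k\delta'})=O(|d'-d|).
\]
So, if $\widehat d^{(i)}$ is consistent,
\[
\Lambda_0(\widehat d^{(i+1)})-\Lambda_0(d)=M_N(w^r(d))+o_P(\varepsilon_n)+O_P\big(u_n|\widehat d^{(i)}-d|\big).
\]
By induction $\widehat d^{(i)}-d=O_P(\varepsilon_n+u_n^{i+1})$. In all three cases $u_n^{p+1}=o(\varepsilon_n)$, and thus
\[
\Lambda_0'(d)(\check d_{N,p}-d)=M_N(w^r(d))+o_P(\varepsilon_n).
\]
When $r=p-1$, expanding $\sum_jw_j\prod_{l=1}^p(j^\delta-l^\delta)=0$ gives $W(p\delta)=(-1)^{p-1}(p!)^\delta$. Proposition \ref{P1} now gives the three limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
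Fix $h\ge0$, and work under $\mathrm P_{d'}$ with $d'=d+hn^{-p\delta}$. Use the realization \eqref{rep}, followed by the dilation that led to \eqref{herm}.

{\bf Step 1: convergence in $L^2$.} Let $B:=(j^{k\delta})_{1\le j,k\le p}$ and $A_N:=\mathrm{diag}(n^\delta,\dots,n^{p\delta})B^{-1}$. These invertible matrices do not depend on $h$. We have $2p\delta<1$, $j^{k\delta'}-j^{k\delta}=O(n^{-p\delta})$ and $n^{\delta'-\delta}\to1$. Hence Lemma \ref{L3}, \eqref{covU} with $r=p$, and \eqref{herm} give
\[
A_N(\mathbf{IR}_N-\Lambda_0(d)J_p)\longrightarrow F+hv\quad\mbox{in }L^2,\qquad F:=(\gamma_kZ_k)_{1\le k\le p},
\]
where $v:=\Lambda_0'(d)\,(0,\dots,0,(B^{-1}J_p)_p)^\intercal$ is deterministic.

{\bf Step 2: convergence in $\mathbb D^{1,2}$.} In \eqref{rep}, replace each $\psi_\vartheta$, $\vartheta=\theta_{j,m}$, by the Lipschitz function
\[
\psi^N_\vartheta(x,y):=\vartheta|x|/\max(\vartheta|x|,|y|,1/N).
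\]
Call the result $\mathbf{IR}_N^\circ$, and put $F_N:=A_N(\mathbf{IR}^\circ_N-\Lambda_0(d)J_p)$. Each summand changes with probability $O(N^{-2})$. So $\mathrm P(\mathbf{IR}_N^\circ\ne\mathbf{IR}_N)$ and $\|\mathbf{IR}_N^\circ-\mathbf{IR}_N\|_2$ are both $O(1/N)$, and $F_N\to F+hv$ in $L^2$.

Since $|\nabla\psi_\vartheta^N|\le C/\max(|x|,|y|,1/N)$, the Gaussian expectation of $|\nabla\psi^N_\vartheta|^2$ is $O(\log N)$. Applying \eqref{high} to each order gives
\[
\sum_{q\ge q_0}q\,\|F_N^{[q]}\|_2^2\le Cn^{2p\delta-1}\log N\longrightarrow0 .
\]
The limit has no component of order $q\ge q_0$, because $q_0>1/\delta>2p$. On the orders below $q_0$, the $L^2$ and $\mathbb D^{1,2}$ norms are equivalent. Thus $F_N\to F+hv$ in $\mathbb D^{1,2}$.

{\bf Step 3: nondegeneracy.} Take translates $\phi_1,\dots,\phi_p$ of a nonzero smooth real function, with disjoint supports in $(0,1)$. Put $g_l(x):=(2\pi)^{-1}|x|^{(1-\delta)/2}\widehat\phi_l(x)\in\mathfrak H$. Write the projection of the noise on the span of the $g_l$ as $\sum_ly_lg_l$. Given the rest of the noise, $Z_k$ is a polynomial in $y$. Its part of degree $2k$ is the scalar product of the kernel of $Z_k$ with $(\sum_ly_lg_l)^{\otimes2k}$. By Fourier inversion this equals
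\[
\int_0^1\Big(\sum_ly_l\phi_l(t)\Big)^{2k}dt=\Big(\int\phi_1^{2k}\Big)\sum_{l=1}^py_l^{2k}.
\]
No $\gamma_k$ vanishes, so the part of highest degree of the Jacobian of $F$ is a nonzero multiple of $\det(y_l^{2k-1})_{k,l}\not\equiv0$. Lemma \ref{L4} applies.

{\bf Step 4: two-point bound.} It follows that the total variation distance between the laws of $\mathbf{IR}_N$ under $\mathrm P_d$ and $\mathrm P_{d'}$ converges to the distance between the laws of $F$ and $F+hv$. Since $F$ has a density, this is less than $1/2$ for small $h>0$. The events $\{|T-d|<hn^{-p\delta}/2\}$ and $\{|T-d'|<hn^{-p\delta}/2\}$ are disjoint. For large $N$, the two error probabilities therefore sum to at least $1/2$, whatever $T$ is.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Here $\delta\le1/2$, $K\ge1$, and all constants are absolute.

{\bf Step 1: the lower bound.} Since $2K\le1/\delta<2K+2$,
\[
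\prod_{k=1}^K\frac{1-k\delta}{k\delta}\ge\prod_{k=1}^K\frac{2K-k}k=\frac12\binom{2K}K\ge\frac{4^K}{4\sqrt K}\ge c\,\delta^{1/2}\,2^{1/\delta}.
\]
The lower bound follows from \eqref{blaschke} and \eqref{sigma}.

{\bf Step 2: a variance bound that is uniform in $p$.} We claim that, if $W(k\delta)=0$ for $1\le k\le K+1$, then
\begin{equation}\label{upper}
\sqrt{V_d(w)}\le C\delta^{-2}\sum_j|w_j|\,j^{1/2+2\delta}.
\end{equation}
The extra zero at $(K+1)\delta$ keeps the bound uniform just below the thresholds.

For a centered stationary process $U$, define the seminorm $\lr U:=\limsup_{T\to\infty}T^{-1/2}\|\int_0^TU\|_2$. Its square is the integral of the covariance whenever that is integrable. Let $k\le K+1$, so that $k\delta\le1/2+\delta\le1$. For $s\in[1,2]$, Lemma \ref{L2} with $p=2$ gives
\[
\lr{\Delta_s^{(k)}}^2\le Ce_k\Big(1+k\int_{12}^\infty\tau^{-1-\delta}d\tau\Big)\le Ce_k\delta^{-2}.
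\]
For $j\ge2$, put $l:=\lceil\log_2j\rceil\le Cj^\delta/\delta$ and $s:=j^{1/l}\in(1,2]$. Then
\[
\Delta_j^{(k)}=\sum_{i=0}^{l-1}(j/s^{i+1})^{k\delta}\big(\eta^{(k)}_{s^{i+1}}-s^{k\delta}\eta^{(k)}_{s^i}\big).
\]
By self-similarity the $i$-th bracket has seminorm $s^{i/2}\lr{\Delta_s^{(k)}}$, and $(j/s^{i+1})^{k\delta}s^{i/2}\le j^{1/2+\delta}$. Therefore
\[
\lr{\Delta_j^{(k)}}\le C\sqrt{e_k}\,\delta^{-2}j^{1/2+2\delta}.
\]

By \eqref{mehler}, the covariance of $\sum_{k\ge K+2}\eta_1^{(k)}$ is bounded by $\|R_{1,1}(\tau)\|^{2K+4}\le1$. For $|\tau|\ge12/\delta$, \eqref{R} gives $\|R_{1,1}(\tau)\|\le e^{C\delta}|\tau|^{-\delta}$. Since $1+2\delta<(2K+4)\delta\le3$, the integral of this covariance is at most $C/\delta$. By self-similarity, $\lr{\sum_{k\ge K+2}\eta_j^{(k)}}^2\le Cj/\delta$.

Different chaoses are orthogonal and $\sum e_k\le1$, so $\lr{U_j^{K+1}}\le C\delta^{-2}j^{1/2+2\delta}$. As $\sqrt{V_d(w)}=\lr{\sum_jw_jU_j^{K+1}}$, the triangle inequality proves \eqref{upper}.

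{\bf Step 3: the weights.} Put $r:=K+3$, so that $1/2+2\delta<r\delta\le1/2+3\delta$. Let $M:=\lceil4r^2\delta\rceil\le C/\delta$, and take $p>M+r$ so large that $(M/p)^\delta\le\delta/M$. Every point of $[0,M^{-\delta}]$ then lies within $\delta M^{-1-\delta}$ of a node $j^{-\delta}$ with $M\le j\le p$.

Let $\Pi$ be a real polynomial of degree at most $r$, with $|\Pi|\le1$ at these nodes, and let $\|\Pi\|$ be its supremum norm on $[0,M^{-\delta}]$. Markov's inequality $\|\Pi'\|\le2r^2M^\delta\|\Pi\|$ gives
\[
\|\Pi\|\le1+2r^2\delta M^{-1}\|\Pi\|\le1+\|\Pi\|/2,
\]
so $\|\Pi\|\le2$. By Chebyshev's theorem, the coefficient $c_r(\Pi)$ of $y^r$ satisfies
\[
|c_r(\Pi)|\le\tfrac12(4M^\delta)^r\|\Pi\|\le4^rM^{r\delta}.
\]
The Hahn--Banach theorem now provides real numbers $u_M,\dots,u_p$ with $\sum|u_j|\le4^rM^{r\delta}$ such that $c_r(\Pi)=\sum_ju_j\Pi(j^{-\delta})$ for every $\Pi$ of degree at most $r$.

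Set $w_j:=u_jj^{-r\delta}$ for $M\le j\le p$, and $w_j:=0$ for $j<M$. Taking $\Pi(y)=y^{r-k}$ shows that $W(0)=1$ and $W(k\delta)=0$ for $1\le k\le r$. In particular $w\in\mathcal W_{p,K}(d)$ and \eqref{upper} applies. Moreover,
\[
\sum_j|w_j|\,j^{1/2+2\delta}\le\sum_j|u_j|\le4^rM^{r\delta}\le C\delta^{-1/2}\,2^{1/\delta}.
\]
Since $\Lambda_0'(d)\ge c\,\delta^{-1/2}$ by Lemma \ref{L1}, we conclude that $\sigma_\infty(d)\le\sigma_p(d)\le C\delta^{-2}\,2^{1/\delta}$.
\end{proof}

\end{document}
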